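\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\FF}{\mathcal F}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathsf E}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

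\begin{document}
\title{\sffamily Sharp logarithmic bounds on the total inertia\\
in stochastic forward-backward and primal-dual algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rosasco, Villa and V\~u proved that stochastic inertial forward-backward and primal-dual
algorithms converge when the variances and the inertial parameters $\alpha_n$ are both summable.
We determine how fast the partial sums of a deterministic sequence $(\alpha_n)$ can be allowed to
grow, if convergence is required over the whole parameter range of their work. Under summable
variance alone, no divergent rate is safe. With exact evaluations, the bound
$\sum_{k\le n}\alpha_k\le c\ln n+O(1)$ guarantees weak convergence in Hilbert space if and only if
$c\le1/4$, both for monotone inclusions and for the primal-dual schemes. The critical constant is
$1/2$ for the proximal gradient method, $\ee/2$ for the proximal point algorithm with variable
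step-sizes, and $\ee$ when the latter is restricted to convex functions. We also find the critical
constants for summable variances with polynomial decay.
\end{abstract}

\section{Introduction}
Regularized learning problems combine a smooth data term, often known only through samples, with
nonsmooth penalties composed with linear operators. Primal-dual splitting methods handle each of
these pieces separately \cite{ChaPoc11,Con13,LorVer11,Vu13}. Many of them are forward-backward
iterations for a monotone inclusion in a suitable metric, so one analysis covers them all.

Rosasco, Villa and V\~u \cite{RVV} used this viewpoint to add stochastic errors and an inertial step
$w_n+\alpha_n(w_n-w_{n-1})$ to such methods. Their theorem places almost no restriction on an
individual parameter, which may lie anywhere in $[0,1-\varepsilon]$. It restricts the total instead:
$\sum_n\alpha_n$ must be finite. The variances must be summable too, and the increments of the
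iterates are assumed bounded.

In this paper we ask how far the restriction on the total can be relaxed, that is, which bounds on
$\sum_{k\le n}\alpha_k$ still guarantee convergence. Under the noise assumption of \cite{RVV}, no
divergent bound does. If in addition the standard deviation of the noise is $O(n^{-a})$ with $a>0$,
the critical growth is
\[
\sum_{k\le n}\alpha_k\;\approx\;\frac{\min\{a,p\}}{\kappa}\,\ln n .
\]
Here $p=1/2$ for monotone inclusions and $p=1$ for convex minimization, while $\kappa=2$ for
forward-backward splitting and $\kappa=1/\ee$ for the proximal point algorithm. The inertial
parameters and step-sizes are deterministic, and the thresholds are worst-case over all the
step-sizes allowed in \cite{RVV}.

The argument has three ingredients: 1) we compute the largest exponential rate $\kappa$ at which a
unit of inertia can amplify a perturbation; 2) we show that the perturbations available for
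amplification at time $n$ are of order at most $n^{-\min\{a,p\}+o(1)}$; 3) we construct a single
nonlinear problem in $\ell^2$ which, without any noise, releases perturbations of size
$n^{-p-o(1)}$ at infinitely many times $n$.

Section~\ref{sec:setting} introduces the problems. Section~\ref{sec:fb} states the convergence theorem
and the matching counterexamples, and compares them with earlier work. Section~\ref{sec:pd} treats
minimization and primal-dual algorithms. All proofs are in the Appendix.

\section{Setting}
\label{sec:setting}
The algorithms act on real separable Hilbert spaces. We refer to \cite{BC} for standard facts on
monotone operators, and write $J_A=(\Id+A)^{-1}$.

\subsection{Composite problems and monotone inclusions}
Let $F\colon\HH\to\RR$ be convex with a $1/\beta$-Lipschitz gradient. Let $f$ and $g$ be proper, convex
and lower semicontinuous on $\HH$ and $\GG$, and let $D\colon\HH\to\GG$ be linear and bounded. The
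primal-dual solutions of
\begin{equation}
\label{e:prob}
\underset{w\in\HH}{\text{minimize}}\;\;F(w)+f(w)+g(Dw)
\end{equation}
are the zeros of $A+B$ on $\HH\times\GG$, where
\begin{equation}
\label{e:AB}
A(w,v)=(\partial f(w)+D^*v)\times(\partial g^*(v)-Dw),\qquad B(w,v)=(\nabla F(w),0).
\end{equation}
When they exist, we have an instance of the following problem.

\begin{problem}
\label{problem}
Let $A\colon\KK\to2^{\KK}$ be maximally monotone and let $B\colon\KK\to\KK$ be $\beta$-cocoercive.
Find a point of $\mathcal P=(A+B)^{-1}(0)$, which is assumed nonempty.
\end{problem}

\subsection{Four classes of problems}
We attach a pair $(p,\kappa)$ to each of four classes of instances of Problem~\ref{problem}.
\begin{center}
\begin{tabular}{llccc}
\hline
method & operators & $p$ & $\kappa$ & $p/\kappa$\\
\hline
forward-backward & general & $1/2$ & $2$ & $1/4$\\
proximal gradient & $A=\partial f$, $B=\nabla F$ & $1$ & $2$ & $1/2$\\
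proximal point & $B=0$ & $1/2$ & $1/\ee$ & $\ee/2$\\
proximal minimization & $A=\partial f$, $B=0$ & $1$ & $1/\ee$ & $\ee$\\
\hline
\end{tabular}
\end{center}
When $B=0$, the constant $\beta$ can be any positive number.

\section{Total inertia in the stochastic forward-backward method}
\label{sec:fb}
We study Algorithm~3.1 of \cite{RVV}. Its preconditioner $U$ is omitted, because it is absorbed by
passing to the scalar product $\scal{U^{-1}\cdot}{\cdot}$. This change preserves the four classes.

\begin{algorithm}
\label{algo}
Fix $\varepsilon\in\left]0,\min\{1,\beta\}\right[$ and deterministic parameters
$\gamma_n\in[\varepsilon,(2-\varepsilon)\beta]$ and $\alpha_n\in[0,1-\varepsilon]$. Given square
integrable $\KK$-valued random variables $w_{-1}=w_0$ and $(r_n)_{n\in\NN}$, iterate
\begin{equation}
\left\lfloor
\begin{array}{l}
z_n=w_n+\alpha_n(w_n-w_{n-1})\\
w_{n+1}=J_{\gamma_nA}(z_n-\gamma_nr_n).
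\end{array}\right.
\end{equation}
\end{algorithm}

Set $\FF_n=\sigma(w_0,\ldots,w_n)$, $\xi_n=r_n-Bz_n$ and $\sigma_n^2=\E[\|\xi_n\|^2|\FF_n]$. For $a\ge0$
we consider the condition
\begin{equation}
\tag{$\mathrm N_a$}
\E[\xi_n|\FF_n]=0\ \text{ for all }n,\qquad\sum_{n}\sigma_n^2<+\infty,\qquad
\sup_{n\ge1}n^a\sigma_n<+\infty\qquad\text{a.s.}
\end{equation}
Exact evaluations satisfy it for every $a$, and $(\mathrm N_0)$ is the assumption of \cite{RVV}.
The statement of \cite[Theorem~3.2]{RVV} centers $r_n$ at $Bw_n$. We follow its proof, its
applications and the companion paper \cite{RVVb}, which center it at the extrapolated point.

\begin{theorem}
\label{t:1}
Apply Algorithm~\ref{algo} to a problem of class $(p,\kappa)$. Suppose that $(\mathrm N_a)$ holds for
some $a>0$ and that
\begin{equation}
\label{e:growth}
\limsup_{n\to\infty}\frac1{\ln n}\sum_{n/2\le k\le n}\alpha_k\;\le\;\frac{\min\{a,p\}}{\kappa}.
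\end{equation}
Then there is a $\mathcal P$-valued random variable $\overline w$ such that, almost surely:
\begin{enumerate}
\item $w_n\rightharpoonup\overline w$;
\item $Bw_n\to B\overline w$;
\item $w_n\to\overline w$ if $B$ is uniformly monotone at $\overline w$.
\end{enumerate}
\end{theorem}

No bound on the increments is assumed, and only the window $[n/2,n]$ enters \eqref{e:growth}. The
next theorem shows that the constant is optimal, even if the whole partial sum is controlled and the
iterates are known to be bounded. We say that an instance of Algorithm~\ref{algo} \emph{fails} if the
problem has a unique solution, the iterates are bounded by a constant, and almost surely they do not
converge weakly.

\begin{theorem}
\label{t:2}
Fix one of the four classes $(p,\kappa)$. It contains failing instances of each of the following kinds.
\begin{enumerate}
\item For every $c>p/\kappa$: an instance on $\ell^2$ with exact evaluations and
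$\sum_{k\le n}\alpha_k\le c\ln(n+1)$ for all $n$.
\item For every $a>0$ and $c>a/\kappa$: an instance on $\RR$ with $(\mathrm N_a)$ and
$\sum_{k\le n}\alpha_k\le c\ln(n+1)$ for all $n$.
\item For every nondecreasing unbounded $\phi\colon\NN\to\left[0,+\infty\right[$: an instance on $\RR$
with $(\mathrm N_0)$ and $\sum_{k\le n}\alpha_k\le\phi(n)$ for all $n$.
\end{enumerate}
When $\kappa=2$, these instances have $\gamma_n\equiv1$. In the proximal point class, item~1 holds with
$\gamma_n\equiv1$ for every $c>1/\ln2$.
\end{theorem}

Thus, under $(\mathrm N_a)$ with $a>0$, the bound $\sum_{k\le n}\alpha_k\le c\ln n+O(1)$ guarantees
convergence on a class exactly when $c\le\min\{a,p\}/\kappa$. By item~3, the summability assumption of
\cite{RVV} cannot be replaced by any divergent bound on the partial sums. In the examples
$\varepsilon$ depends on $c$. We do not determine the critical constant for a fixed $\varepsilon$.

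The constant $1/\ee$ comes from the following substitute for Fej\'er monotonicity.

\begin{proposition}
\label{p:e}
Let $A$ be maximally monotone and $0\in A\overline w$. Let $\gamma_n>0$, $\alpha_n\in[0,1]$,
$w_{-1}=w_0$, and $w_{n+1}=J_{\gamma_nA}(w_n+\alpha_n(w_n-w_{n-1}))$. Then
\[
\|w_n-\overline w\|\le\exp\Big(\frac1\ee\sum_{k<n}\alpha_k\Big)\|w_0-\overline w\|.
\]
The rate $1/\ee$ cannot be lowered, even at the price of a multiplicative constant.
\end{proposition}

The closest earlier results are \cite{RVV,RVVb}. Other conditions on prescribed inertial parameters
limit their size or their pattern. Alvarez and Attouch \cite{AlvAtt01} allow nondecreasing sequences
with limit below $1/3$ when $B=0$, and Lorenz and Pock \cite{LorPoc15} give a step-dependent bound for
general $B$. Later refinements couple inertia with relaxation \cite{AttCab19,CorPey24,MauFiePey22},
and \cite{CuiShaStaVuo21} treats a stochastic forward-backward-forward method in this way. Larger
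parameters are possible if inertia is used at every other step only \cite{IutHen19}.

Those results and Theorem~\ref{t:1} cover different sequences. A small constant inertia violates
\eqref{e:growth}, so \eqref{e:growth} is not necessary for an individual sequence. On the other hand,
it allows a run of about $c\ln n$ consecutive parameters equal to $1-\varepsilon$ at each time $n=3^j$,
where $c=\min\{a,p\}/\kappa$. We know of no earlier determination of the admissible growth of the
partial sums, even in order of magnitude.

Several tools in the proofs have precedents. Bounding operator products by an adapted norm goes back
to \cite{RotStr60}, and norms built from convex hulls of orbits are used in \cite{GugPro13}. Comparing
the last iterate with earlier ones is a device from the analysis of stochastic gradient methods
\cite{ShaZha13}. The exponents $p$ are the classical residual rates of the non-inertial methods, and
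direct sums of slow rotations are the usual source of slow convergence; see \cite{DavYin16}.

\section{Special cases: minimization and primal-dual algorithms}
\label{sec:pd}

\subsection{Inertial stochastic proximal gradient method}
Take $g=0$ in \eqref{e:prob}, $A=\partial f$ and $B=\nabla F$. The critical constant is
$\min\{a,1\}/2$. For example, suppose that $r_n$ averages $\lceil n^{b}\rceil$ independent unbiased
gradient samples of bounded variance, with $b>1$. Then $(\mathrm N_{b/2})$ holds, and
Theorem~\ref{t:1} applies with the constant $\min\{b,2\}/4$.

\subsection{Two classes of primal-dual algorithms}
Assume that \eqref{e:prob} has a primal-dual solution. Let $V$ and $W$ be bounded, self-adjoint and
strongly positive on $\HH$ and $\GG$, with $\varrho=\|W^{1/2}DV^{1/2}\|<1$. Starting from a square
integrable point $(w_{-1},v_{-1})=(w_0,v_0)$, write
\[
(\hat w_n,\hat v_n)=(w_n,v_n)+\alpha_n\big((w_n,v_n)-(w_{n-1},v_{n-1})\big),\qquad
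r_n=\nabla F(\hat w_n)+\xi_n,
\]
with deterministic $\alpha_n\in[0,1-\varepsilon]$ and square integrable $\xi_n$. The filtration is
generated by the pairs $(w_n,v_n)$. The first class requires $(1-\varrho)\beta/\|V\|>1/2$ and reads
\begin{equation}
\label{e:pd1}
\left\lfloor\begin{array}{l}
w_{n+1}=\prox_f^{V^{-1}}\big(\hat w_n-V(D^*\hat v_n+r_n)\big)\\
v_{n+1}=\prox_{g^*}^{W^{-1}}\big(\hat v_n+WD(2w_{n+1}-\hat w_n)\big).
\end{array}\right.
\end{equation}
The second class requires $f=0$ and $\beta/\|V\|>1/2$, and reads
\begin{equation}
\label{e:pd2}
\left\lfloor\begin{array}{l}
v_{n+1}=\prox_{g^*}^{W^{-1}}\big(\hat v_n+WD(\hat w_n-Vr_n-VD^*\hat v_n)\big)\\
w_{n+1}=\hat w_n-Vr_n-VD^*v_{n+1}.
\end{array}\right.
\end{equation}
These are Algorithms~4.1 and~4.4 of \cite{RVV}, in the unrelaxed forward-backward form used in the
proofs there.

\begin{corollary}
\label{c:pd}
The following hold for each of \eqref{e:pd1} and \eqref{e:pd2}.
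\begin{enumerate}
\item Suppose that $(\mathrm N_a)$ holds with $a>0$, and that the upper limit in \eqref{e:growth} is at
most $\min\{a/2,1/4\}$. Then $(w_n,v_n)$ converges weakly to a primal-dual solution almost surely.
\item For every $a>0$ and $c>\min\{a/2,1/4\}$, there is an instance with $(\mathrm N_a)$ and
$\sum_{k\le n}\alpha_k\le c\ln(n+1)$ whose iterates are bounded and for which, almost surely, $(w_n)$
does not converge weakly. If $c>1/4$, the gradients can be taken exact.
\item Under $(\mathrm N_0)$, the same failure occurs with $\sum_{k\le n}\alpha_k\le\phi(n)$, for every
$\phi$ as in Theorem~\ref{t:2}.
\end{enumerate}
\end{corollary}

So although these schemes solve minimization problems, with exact gradients their critical constant
is half that of the proximal gradient method.

\paragraph{Inertial Chambolle-Pock algorithm.}
If $F=0$, iteration \eqref{e:pd1} belongs to the proximal point class. Without noise it therefore
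converges whenever the upper limit in \eqref{e:growth} is at most $\ee/2$. We do not claim that this
constant is optimal here, since our examples near $\ee/2$ vary the step-size. For the exact proximal
point algorithm with a constant step-size, Theorems~\ref{t:1} and~\ref{t:2} place the critical
constant between $\ee/2\approx1.359$ and $1/\ln2\approx1.443$.

{\small
\begin{thebibliography}{99}
\bibitem{AlvAtt01} F.~Alvarez and H.~Attouch. An inertial proximal method for maximal monotone
operators via discretization of a nonlinear oscillator with damping. \emph{Set-Valued Anal.},
9:3--11, 2001.
\bibitem{AttCab19} H.~Attouch and A.~Cabot. Convergence of a relaxed inertial forward-backward
algorithm for structured monotone inclusions. \emph{Appl. Math. Optim.}, 80:547--598, 2019.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in
Hilbert Spaces}. Springer, 2011.
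\bibitem{ChaPoc11} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems
with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.
\bibitem{ComPes15} P.~L. Combettes and J.-C. Pesquet. Stochastic quasi-Fej\'er block-coordinate fixed
point iterations with random sweeping. \emph{SIAM J. Optim.}, 25:1221--1248, 2015.
\bibitem{Con13} L.~Condat. A primal-dual splitting method for convex optimization involving
Lipschitzian, proximable and linear composite terms. \emph{J. Optim. Theory Appl.}, 158:460--479, 2013.
\bibitem{CorPey24} D.~Cortild and J.~Peypouquet. Krasnoselskii-Mann iterations: inertia, perturbations
and approximation. arXiv:2401.16870.
\bibitem{CuiShaStaVuo21} S.~Cui, U.~V. Shanbhag, M.~Staudigl, and P.~T. Vuong. Stochastic relaxed
inertial forward-backward-forward splitting for monotone inclusions in Hilbert spaces. arXiv:2107.10335.
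\bibitem{DavYin16} D.~Davis and W.~Yin. Convergence rate analysis of several splitting schemes. In
\emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
\bibitem{GugPro13} N.~Guglielmi and V.~Protasov. Exact computation of joint spectral characteristics of
linear operators. \emph{Found. Comput. Math.}, 13:37--97, 2013.
\bibitem{IutHen19} F.~Iutzeler and J.~M. Hendrickx. A generic online acceleration scheme for
optimization algorithms via relaxation and inertia. \emph{Optim. Methods Softw.}, 34:383--405, 2019.
\bibitem{LorPoc15} D.~A. Lorenz and T.~Pock. An inertial forward-backward algorithm for monotone
inclusions. \emph{J. Math. Imaging Vision}, 51:311--325, 2015.
\bibitem{LorVer11} I.~Loris and C.~Verhoeven. On a generalization of the iterative soft-thresholding
algorithm for the case of non-separable penalty. \emph{Inverse Problems}, 27:125007, 2011.
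\bibitem{MauFiePey22} J.~J. Maul\'en, I.~Fierro, and J.~Peypouquet. Inertial Krasnoselskii-Mann
iterations. arXiv:2210.03791.
\bibitem{RobSie71} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost
supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257.
Academic Press, 1971.
\bibitem{RVV} L.~Rosasco, S.~Villa, and B.~C. V\~u. Stochastic inertial primal-dual algorithms.
arXiv:1507.00852.
\bibitem{RVVb} L.~Rosasco, S.~Villa, and B.~C. V\~u. A stochastic inertial forward-backward splitting
algorithm for multivariate monotone inclusions. arXiv:1507.00848.
\bibitem{RotStr60} G.-C. Rota and G.~Strang. A note on the joint spectral radius. \emph{Indag. Math.},
22:379--381, 1960.
\bibitem{ShaZha13} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization:
convergence results and optimal averaging schemes. In \emph{Proc. ICML}, 2013.
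\bibitem{Vu13} B.~C. V\~u. A splitting algorithm for dual monotone inclusions involving cocoercive
operators. \emph{Adv. Comput. Math.}, 38:667--681, 2013.
\end{thebibliography}}

\appendix
\section{Proofs}

\subsection{The amplification rate}
Let $\X$ be a real Hilbert space. A linear operator $G$ on $\X$ is \emph{$\theta$-averaged} if
$G=(1-\theta)\Id+\theta R$ with $\|R\|\le1$. For $\nu>0$ and $\theta=1/(1+\nu)$,
\begin{equation}
\label{e:lin}
\|x'\|^2+\nu\|x'-y\|^2\le\|y\|^2\quad\Longrightarrow\quad
x'=Gy\ \text{ for some linear $\theta$-averaged }G.
\end{equation}
Indeed, the inequality says that $\|x'-(1-\theta)y\|\le\theta\|y\|$, so $R$ can be taken of rank at
most one. An inertial step acts on pairs (position, increment) by
\[
M_{G,\alpha}(x,d)=\big(G(x+\alpha d),\;G(x+\alpha d)-x\big).
\]

\begin{lemma}
\label{l:amp}
In each of the following cases there is an equivalent norm $\|\cdot\|_*$ on $\X\times\X$ in which
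$\|M_{G,\alpha}\|_*\le\ee^{\kappa'\alpha}$ for all linear $\theta$-averaged $G$ and all $\alpha$ in the
stated range.
\begin{enumerate}
\item $\theta\in[1/2,1]$, $\alpha\in[0,1]$ and $\kappa'=2\theta$.
\item $\theta=1/2$, $\alpha\in[0,1]$ and $\kappa'=1/\ee$. Here also $\|(x,0)\|_*\le\|x\|\le\|(x,d)\|_*$.
\item $\theta=1/2$, $\alpha\in[0,1-\varepsilon]$, and some $\kappa'\in\left]0,1/\ee\right[$ depending on
$\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $(x',d')=M_{G,\alpha}(x,d)$.

\smallskip\noindent
1. Take $\|(x,d)\|_*=\max\{\|x\|,\|d\|/(2\theta)\}$. On the unit ball, $\|x'\|\le1+2\theta\alpha$ and
$\|d'\|=\|(G-\Id)x+\alpha Gd\|\le2\theta(1+\alpha)$.

\smallskip\noindent
2. With $z=x+\alpha d$ we have $x'=(z+Rz)/2$, so
\begin{equation}
\label{e:basic}
\|x'\|^2\le\scal{x'}{z},\qquad x'-d'=x,\qquad x'+d'=Rz+\alpha d.
\end{equation}
Set $K_0=\{(x,d):\|x+d\|\le1,\ \|x-d\|\le1\}$ and $K_{m+1}=\bigcup_GM_{G,1}K_m$. We first bound these
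sets. Along an orbit $(x_{m+1},d_{m+1})=M_{G_m,1}(x_m,d_m)$ starting in $K_0$, let $X_m=\|x_m\|$,
$Y_m=\|d_m\|$ and $Z_m=\|x_m+d_m\|$. By \eqref{e:basic}, $X_{m+1}\le Z_m$, $Z_{m+1}\le Z_m+Y_m$, and
\begin{equation}
\label{e:XYZ}
X_{m+1}^2+Y_{m+1}^2\le X_m^2+2X_{m+1}Y_m,\qquad Z_{m+1}^2\le X_m^2+4X_{m+1}Y_m.
\end{equation}
The last inequality follows from the previous one and the parallelogram law.

We have $X_0,Y_0,Z_0\le1$ and $2d_1=R(x_0+d_0)-(x_0-d_0)$. Hence $X_1,Y_1\le1$, $X_2\le Z_1\le2$ and
$X_3\le Z_2\le3$. By the Cauchy-Schwarz inequality and \eqref{e:XYZ},
\[
X_4^2\le(Z_2+Y_2)^2\le\tfrac75Z_2^2+\tfrac72Y_2^2
\le\tfrac75(1+4X_2)+\tfrac72(1+2X_2-X_2^2)\le16.24<4.03^2.
\]
Put $Q_m=X_m^2+2Y_m^2$. Then $Q_{m+1}\le2X_m^2+4X_{m+1}Y_m-X_{m+1}^2\le2Q_m$, so
$Q_m\le3\cdot2^{m-1}$ for $m\ge1$. Furthermore,
\begin{align*}
\tfrac1{11}X_{m+3}^2&\le\tfrac18Z_{m+1}^2+\tfrac13Y_{m+1}^2
\le\tfrac{11}{24}X_m^2+\tfrac76X_{m+1}Y_m-\tfrac13X_{m+1}^2\\
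&\le\tfrac{11}{24}X_m^2+\tfrac{35}{36}Y_m^2+\tfrac1{60}X_{m+1}^2\le\tfrac12Q_m.
\end{align*}
The second line uses $\frac76st\le\frac7{20}s^2+\frac{35}{36}t^2$ and
$X_{m+1}^2\le(X_m+Y_m)^2\le\frac52X_m^2+\frac53Y_m^2$. Thus $X_m^2\le33\cdot2^{m-5}$ for $m\ge5$.
Altogether $\|x\|\le\chi_m$ on $K_m$, with $\chi_m$ as in the table, which also defines $\omega_m$
and $u_m$.
\[
\begin{array}{c|cccccc}
m&0&1&2&3&4&m\ge5\\\hline
\chi_m&1&1&2&3&4.03&5.745\cdot2^{(m-5)/2}\\
\omega_m&1&\ee^{1/\ee}&\ee^{2/\ee}&3&4.103&5.83\cdot2^{(m-5)/2}\\
u_m&&1/\ee&1-2/\ee&0&0.175&0.16
\end{array}
\]

Let $\|\cdot\|_*$ be the gauge of the convex hull of $\bigcup_mK_m/\omega_m$. This set is symmetric,
contains $K_0$, and is bounded by the estimate on $Q_m$. So $\|\cdot\|_*$ is an equivalent norm. Since
$\chi_m\le\omega_m$,
\begin{equation}
\label{e:sandwich}
\|x\|\le\|(x,d)\|_*\le\max\{\|x+d\|,\|x-d\|\}.
\end{equation}
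Fix $G$ and $(x,d)\in K_m$, and set $\varphi(\alpha)=\|M_{G,\alpha}(x,d)\|_*$. It suffices to prove
$\varphi(\alpha)\le\omega_m\ee^{\alpha/\ee}$. The function $\varphi$ is convex. It satisfies
$\varphi(1)\le\omega_{m+1}$ by construction, and $\varphi(0)\le\chi_m$ by \eqref{e:basic} and
\eqref{e:sandwich}. We compare it with the tangent lines
$\ell_u(\alpha)=\ee^u(1-u+\alpha/\ee)\le\ee^{\alpha/\ee}$.

For $m\ge1$ it is enough to check that
\[
\chi_m/\omega_m\le\ell_{u_m}(0)\qquad\text{and}\qquad\omega_{m+1}/\omega_m\le\ell_{u_m}(1).
\]
\begin{itemize}
\item For $m=1$, $\ee^{-1/\ee}<0.9<\ell_{u_1}(0)$, and the second relation is an equality.
\item For $m=2$, both are equalities.
\item For $m=3$, the first is an equality, and $4.103/3<1.3677<1+1/\ee$.
\item For $m=4$, $4.03/4.103<0.9825<\ell_{u_4}(0)$ and $5.83/4.103<1.421<\ell_{u_4}(1)$.
\item For $m\ge5$, $5.745/5.83<0.9855<\ell_{u_m}(0)$ and $\sqrt2<1.417<\ell_{u_m}(1)$.
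\end{itemize}
For $m=0$, put $y_\pm=x\pm d$. Then
$\|3y_++y_-\|^2+3\|y_+-y_-\|^2=12\|y_+\|^2+4\|y_-\|^2\le16$, and so
\[
\|x+d/2\|+\|d\|/2=\tfrac14\big(\|3y_++y_-\|+\|y_+-y_-\|\big)\le2/\sqrt3.
\]
By \eqref{e:basic} and \eqref{e:sandwich},
$\varphi(1/2)\le2/\sqrt3<1.17<\min\{\ell_0(1/2),\ell_{1/\ee}(1/2)\}$. Therefore $\varphi\le\ell_0$ on
$[0,1/2]$ and $\varphi\le\ell_{1/\ee}$ on $[1/2,1]$.

\smallskip\noindent
3. Take $\kappa'<1/\ee$ and replace $\omega_2$ by
$\max_{\alpha\in[0,1]}(2+\alpha)\ee^{-\kappa'\alpha}$, which tends to $\ee^{2/\ee}$ as
$\kappa'\uparrow1/\ee$. We check that the chords bounding $\varphi/\omega_m$ lie below
$\ee^{\kappa'\alpha}$ on $[0,1-\varepsilon]$. For $m=2$ this holds by definition. For $m=3$, and for
$m=0$ on $[0,1/2]$, the chord is at most $1+0.3677\alpha$, so $\kappa'\ge0.3677$ suffices. Four chords
remain: $m=0$ on $[1/2,1]$, $m=1$, $m=4$, and the common one for $m\ge5$. At $\kappa'=1/\ee$ they lie
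strictly below $\ee^{\alpha/\ee}$ for $\alpha\le1-\varepsilon$. By compactness, this persists for
$\kappa'$ close to $1/\ee$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:e}]
Resolvents are firmly nonexpansive, so \eqref{e:lin} applies with $\nu=1$ to each step of
$w_n-\overline w$. The bound follows from Lemma~\ref{l:amp}(2). Optimality follows by repeating
block~(b) of Section~\ref{sec:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:1}}
Write $\|\cdot\|_2$ for the norm of $L^2(\Omega;\KK)$ and $\bar\sigma_n=\|\xi_n\|_2$. Given $M>0$, set
the noise to zero from the first index $n$ at which $\sum_{k\le n}\sigma_k^2>M$ or $n^a\sigma_n>M$.
This index is a stopping time. The modified iterates are adapted to $(\FF_n)$, and they coincide with
the original ones on an event whose probability tends to one as $M\to\infty$. We may therefore assume
\[
\sum_n\bar\sigma_n^2<+\infty,\qquad\bar\sigma_n=O(n^{-a}).
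\]
Constants $C$ are independent of time indices. We fix $w^*\in\mathcal P$ and put
\begin{gather*}
T_n=J_{\gamma_nA}(\Id-\gamma_nB),\qquad d_n=w_n-w_{n-1},\\
\rho_n=\|d_n\|_2+\|d_{n+1}\|_2,\qquad S(t,n)=\sum_{t\le k<n}\alpha_k.
\end{gather*}

\paragraph{One step.}
Let $v\in L^2$ be $\FF_n$-measurable. Set $y=z_n-v$, $x'=w_{n+1}-T_nv$, $b=\gamma_n(Bz_n-Bv)$ and
$q=y-x'-b-\gamma_n\xi_n$. Firm nonexpansiveness gives $\|x'\|^2+\|q\|^2\le\|y-b-\gamma_n\xi_n\|^2$.
As in \cite{RVV}, cocoercivity then yields
\begin{equation}
\label{e:cond}
\E[\|x'\|^2+\|q\|^2\,|\FF_n]\le\|y\|^2-\tfrac\varepsilon2\|b\|^2+\gamma_n^2\sigma_n^2.
\end{equation}
Since $\|y-x'\|^2\le3(\|q\|^2+\|b\|^2+\gamma_n^2\|\xi_n\|^2)$, we obtain, with $\nu=\varepsilon/6$,
\begin{equation}
\label{e:one}
\|x'\|_2^2+\nu\|x'-y\|_2^2\le\|y\|_2^2+2\gamma_n^2\bar\sigma_n^2.
\end{equation}
If $B=0$, then \eqref{e:one} holds with $\nu=1$. Indeed, in that case
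$\|x'\|^2\le\scal{x'}{y-\gamma_n\xi_n}$. Moreover $|\E\scal{x'}{\xi_n}|\le\gamma_n\bar\sigma_n^2$,
because $x'$ is within $\gamma_n\|\xi_n\|$ of the $\FF_n$-measurable vector $T_nz_n-T_nv$.

With $\theta=1/(1+\nu)$, item~1 or item~3 of Lemma~\ref{l:amp} now provides a rate $\kappa'<\kappa$ in
each class. We fix this rate.

\paragraph{Comparison with non-inertial trajectories.}
The first lemma is standard. We include its proof because the step-sizes vary.

\begin{lemma}
\label{l:plain}
Let $v_{k+1}=T_kv_k$ for $k\ge t$. Then $\|v_{k+1}-v_k\|\le C\|v_{t+1}-v_t\|$. If $p=1$, then also
$\|v_{k+1}-v_k\|\le C\|v_t-w^*\|/(k-t)$ for $k>t$.
\end{lemma}

\begin{proof}
Take $t=0$ and set $g_k=\|v_{k+1}-v_k\|/\gamma_k$. The vector
$s=(v_k-v_{k+1})/\gamma_k-Bv_k+Bv_{k+1}$ lies in $(A+B)v_{k+1}$. It has norm at most $g_k$, since
$\Id-\gamma_kB$ is nonexpansive. From
$v_{k+1}=J_{\gamma_{k+1}A}(v_{k+1}-\gamma_{k+1}Bv_{k+1}+\gamma_{k+1}s)$ we get
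$g_{k+1}\le\|s\|\le g_k$. This proves the first claim.

Let $p=1$, $\Phi=f+F$ and $r=\|v_0-w^*\|\ge\|v_k-w^*\|$. The subgradient $s$ gives
$\Phi(v_{k+1})-\min\Phi\le rg_k$, and the descent lemma gives
$\Phi(v_{k+1})\le\Phi(v_k)-\varepsilon^2g_k^2/2$. Hence $kg_{2k}^2\le\sum_{j>k}g_j^2\le Crg_k$, that
is, $(2kg_{2k})^2\le4Cr\cdot kg_k$. As $g_1\le Cr$, this bounds $kg_k$ by a multiple of $r$ along the
powers of two. Monotonicity extends the bound to all $k$.
\end{proof}

\begin{lemma}
\label{l:comp}
Let $v_t\in L^2$ be $\FF_t$-measurable and $v_{k+1}=T_kv_k$ for $k\ge t$. Set
\[
\pi(u)=\sup_{k\ge u}\|v_{k+1}-v_k\|_2,\qquad
\Gamma(n)=\|w_t-v_t\|_2+\|d_t\|_2+\pi(t)+\Big(\sum_{t\le k<n}\bar\sigma_k^2\Big)^{1/2}.
\]
\begin{enumerate}
\item For $n\ge t$, $\|w_n-v_n\|_2+\|d_n\|_2\le C\ee^{\kappa'S(t,n)}\Gamma(n)$.
\item If $t\le u\le u'-2$ and $S(u,u')\le1$, there is an integer $t'\in\left]u,u'\right[$ with
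\[
\rho_{t'}\le2\pi(u)+C\ee^{\kappa'S(t,t')}\,\Gamma(u')/\sqrt{u'-u}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v_{t-1}=v_t$, $x_k=w_k-v_k$ and $y_k=z_k-v_k=x_k+\alpha_kd_k$.

\smallskip\noindent
1. We absorb the variance into an extra coordinate. Let
$H^2=\sum_{t\le k<n}\gamma_k^2\bar\sigma_k^2$. For $t\le k\le n$ define
$h_k=H+H^{-1}\sum_{k\le j<n}\gamma_j^2\bar\sigma_j^2$, with $h_k=0$ if $H=0$, and put $h_{t-1}=h_t$.
Since $\nu\le1$,
\[
h_{k+1}^2+\nu(h_k-h_{k+1})^2\le h_k^2-2h_{k+1}(h_k-h_{k+1})\le h_k^2-2\gamma_k^2\bar\sigma_k^2.
\]
Add this to \eqref{e:one}, and apply \eqref{e:lin} in $\X=L^2\times\RR$. For $\tilde x_k=(x_k,h_k)$
we get
\[
\tilde x_{k+1}=G_k\big(\tilde x_k+\alpha_k(\tilde x_k-\tilde x_{k-1})\big)
+\alpha_kG_k\big(v_k-v_{k-1},\,h_{k-1}-h_k\big),
\]
where $G_k$ is linear and $\theta$-averaged. By Lemma~\ref{l:amp}, the numbers
$N_k=\|(\tilde x_k,\tilde x_k-\tilde x_{k-1})\|_*$ satisfy
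\[
N_{k+1}\le\ee^{\kappa'\alpha_k}N_k+C\alpha_k(\pi(t)+H).
\]
As $\kappa'\alpha_k\le\ee^{\kappa'\alpha_k}-1$, the quantity $N_k+C(\pi(t)+H)/\kappa'$ grows by a factor
of at most $\ee^{\kappa'\alpha_k}$ at step $k$. The claim follows.

\smallskip\noindent
2. Let $\Gamma'=\ee^{\kappa'S(t,u)}\Gamma(u')$. By item~1, $\|x_k\|_2+\|d_k\|_2\le C\Gamma'$ on
$[u,u']$. There, both $\|y_k\|_2^2-\|x_k\|_2^2$ and $\|y_k-x_k\|_2^2$ are at most
$C\alpha_k\Gamma'^2$. Summing \eqref{e:one} gives
$\sum_{u\le k<u'}\|x_{k+1}-x_k\|_2^2\le C\Gamma'^2$. So two consecutive terms of this sum are at most
$C\Gamma'^2/(u'-u)$. It remains to use $d_{k+1}=(x_{k+1}-x_k)+(v_{k+1}-v_k)$.
\end{proof}

\paragraph{Decay of the increments.}
Fix an integer $K\ge2$, on which constants may depend, and let $n$ be large. Put
\[
R_n=\max\Big\{1,\max_{k\le n}\|w_k-w^*\|_2\Big\},\qquad
P(t)=\ee^{\kappa'S(\lceil n/2\rceil,t)},\qquad\bar a=\min\{a,p\}.
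\]
Let $m_0=n/2$, $m_1=n/8$, and $m_i=n^{1-(i-1)/K}$ for $2\le i\le K$. By \eqref{e:growth}, the inertia
in $[n/2,n]$ is $O(\ln n)$. Hence each interval $[n-m_i,n-m_i/2]$ contains integers $u_i<u_i'$ with
$S(u_i,u_i')\le1$ and $u_i'-u_i\ge m_i/(C\ln n)$. We choose times $t_i\in\left]u_i,u_i'\right[$ one
after the other.

Lemma~\ref{l:comp}(2), with $t=\lceil n/2\rceil$ and $v_k\equiv w^*$, gives $t_0$ such that
\[
\rho_{t_0}\le CR_nP(t_0)\sqrt{\ln n/n}.
\]
Given $t_i$, take $t=t_i$ and $v_t=w_t$. We have
$\|T_tw_t-w_t\|\le\|d_{t+1}\|+\|d_t\|+\gamma_t\|\xi_t\|$, so Lemma~\ref{l:plain} gives
$\pi(t_i)\le C(\rho_{t_i}+n^{-a})$. For $i<K$, Lemma~\ref{l:comp}(2) provides $t_{i+1}$ with
\begin{equation}
\label{e:rec}
\rho_{t_{i+1}}\le2\pi(u_{i+1})
+C\frac{P(t_{i+1})}{P(t_i)}\big(\rho_{t_i}+n^{-a}\sqrt{m_i}\big)\sqrt{\frac{\ln n}{m_{i+1}}}.
\end{equation}
If $i=0$ and $p=1$, Lemma~\ref{l:plain} also gives $\pi(u_1)\le CR_n/n$, because $u_1-t_0\ge n/8$. In
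every class, therefore, $\rho_{t_1}\le CR_nP(t_1)n^{-\bar a}\ln n$. For $i\ge1$ we have
$m_i/m_{i+1}\le n^{1/K}$, and \eqref{e:rec} implies
\[
\frac{\rho_{t_{i+1}}}{P(t_{i+1})}\le C\frac{\rho_{t_i}}{P(t_i)}+Cn^{-a+1/(2K)}\sqrt{\ln n}.
\]
Finally, apply Lemma~\ref{l:comp}(1) from time $t_K$, noting that $n-t_K\le n^{1/K}$. We obtain
\[
\|d_n\|_2\le CR_nP(n)\,n^{-\bar a+1/(2K)}\ln n.
\]
By \eqref{e:growth}, $P(n)\le n^{\bar a\kappa'/\kappa+o(1)}$. Since $\kappa'<\kappa$ and $\bar a>0$, a
large $K$ yields $\delta>0$ such that $\|d_n\|_2\le R_nn^{-\delta}$ for all large $n$.

\paragraph{Convergence.}
Summing \eqref{e:growth} over dyadic intervals gives $\sum_{n\ge1}\alpha_nn^{-\delta}<+\infty$. For
large $n$, inequality \eqref{e:one} with $v=w^*$ gives
\[
R_{n+1}^2\le R_n^2\big((1+\alpha_nn^{-\delta})^2+C\bar\sigma_n^2\big).
\]
So $(R_n)$ is bounded and $\sum_n\|z_n-w_n\|_2<+\infty$. Consequently, for every $w\in\mathcal P$, the
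variables $\big|\|z_n-w\|^2-\|w_n-w\|^2\big|$ have summable expectations.

The Robbins-Siegmund lemma \cite{RobSie71} states that if nonnegative adapted sequences satisfy
$\E[X_{n+1}|\FF_n]\le X_n+Y_n-Z_n$ and $\sum_nY_n<+\infty$ a.s., then $(X_n)$ converges and
$\sum_nZ_n<+\infty$ a.s. Applied to \eqref{e:cond} with $v=w$, it shows that $\|w_n-w\|$ converges and
$Bz_n\to Bw$ a.s. Summing \eqref{e:one} shows that $w_{n+1}-z_n\to0$ a.s. We also have $z_n-w_n\to0$
and $\xi_n\to0$ a.s. Hence
\[
(A+B)w_{n+1}\ni\gamma_n^{-1}(z_n-w_{n+1})-\xi_n-Bz_n+Bw_{n+1}\to0\quad\text{a.s.}
\]
As $A+B$ is maximally monotone, all weak cluster points of $(w_n)$ lie in $\mathcal P$. By
separability, almost surely $\|w_n-w\|$ converges for all $w\in\mathcal P$ at once, as in
\cite[Proposition~2.3]{ComPes15}. Opial's lemma gives item~1. Item~2 follows because $B$ is Lipschitz
continuous and is constant on $\mathcal P$. Then
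$\scal{Bw_n-B\overline w}{w_n-\overline w}\to0$, which gives item~3. \qed

\subsection{Proof of Theorem~\ref{t:2}}
\label{sec:lower}

\paragraph{Amplifiers.}
Let $\mathbb Y$ be $\RR$ or $\CC=\RR^2$, and consider the operator $y\mapsto\lambda y$. We treat it
either explicitly, as part of $B$, or implicitly, as part of $A$. With
$\hat y_n=y_n+\alpha_n(y_n-y_{n-1})$ and an additional force $\eta_n\in\RR$, the iteration is
\[
y_{n+1}=(1-\gamma_n\lambda)\hat y_n-\gamma_n\eta_n\qquad\text{or}\qquad
(1+\gamma_n\lambda)y_{n+1}=\hat y_n-\gamma_n\eta_n .
\]
A step is \emph{idle} if $(\gamma_n,\alpha_n)=(1,0)$. A \emph{block} is a finite list of pairs
$(\gamma,\alpha)$ whose first $\alpha$ is zero. Without force, a block multiplies $y$ by a scalar
$\Lambda$. Let $s$ be the sum of its inertial parameters. We use three blocks.
\begin{itemize}
\item[(a)] Explicit, with $\lambda=2-2\varepsilon$, $\beta=1/(2-\varepsilon)$, and block $(1,0),(1,s)$.
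As $\varepsilon\to0$, $\Lambda\to1+2s$. So $\ln|\Lambda|/s$ can be made arbitrarily close to $2$.
\item[(b)] Implicit, with $\lambda=1$, $\beta=1/\varepsilon$, and block
$(1/\varepsilon,0),(\varepsilon,1-\varepsilon),(\varepsilon,1-\varepsilon),(\varepsilon,\ee-2)$. As
$\varepsilon\to0$, the orbit of $1$ tends to $0,-1,-2,-\ee$, and $s\to\ee$. So
$\ln|\Lambda|/s\to1/\ee$.
\item[(c)] Implicit, with $\mathbb Y=\CC$, $\lambda=\ii/2$, $\beta=1/\varepsilon$, and block $(1,0)$
followed by $l-1$ pairs $(1,1-\varepsilon)$. As $\varepsilon\to0$, solving the recursion gives
$\Lambda\to\frac12\big((1-\ii)^l+(\frac{3+\ii}5)^l\big)$ and $s\to l-1$. So $\ln|\Lambda|/s$ can be made
arbitrarily close to $\frac12\ln2$.
\end{itemize}
We use (a) when $\kappa=2$, (b) when $\kappa=1/\ee$, and (c) for the last sentence of the theorem. In
each case $|\Lambda|>1$, and idle steps without force contract $y$ geometrically. There is also a
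constant $C_0\ge1$ with the following properties. If a block starts at $y$ and $|\eta_n|\le\eta$
throughout, then it ends within $C_0\eta$ of $\Lambda y$, and all its iterates have modulus at most
$C_0(|y|+\eta)$. If $\eta_n\equiv\eta$, the block multiplies $y+\eta/\lambda$ by $\Lambda$.

\paragraph{Items 2 and 3.}
Use amplifier (a) or (b) alone, with $y_0=0$. This is the minimization of a quadratic on $\RR$. For
item~2, choose the block so that $as/\ln|\Lambda|<c$.

The noise vanishes except at idle steps $n_1<n_2<\cdots$, where $\xi_{n_k}=\pm h_k$ with independent
fair signs. We take $h_k=n_k^{-a}$ for item~2 and $h_k=2^{-k}$ for item~3. Step $n_k$ is followed by
$\lceil\ln(1/h_k)/\ln|\Lambda|\rceil$ blocks, and all other steps are idle.

Choose $n_k$ so large that $h_k\le2^{-k}$ and $|y_{n_k}|\le h_k/2$ for all values of the earlier
signs. Then $h_k/4\le|y_{n_k+1}|\le2h_k$, so the blocks end with $1/4\le|y|\le2|\Lambda|$. Hence the
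instance fails, and the noise condition holds. For item~2, the $k$th group of blocks has total inertia
at most $as\ln n_k/\ln|\Lambda|+s$. For item~3, its total inertia does not depend on $n_k$. In both
cases the bound on the partial sums holds once $n_k$ is large enough.

\paragraph{Clocks.}
For item~1 we replace the noise by slow linear systems. Each produces a signal that stays below a
threshold for a long time and then crosses it at a definite speed.

\begin{lemma}
\label{l:clock}
Let $p\in\{1/2,1\}$. There is $c_0\in\left]0,1\right]$ such that, for every large $N$, one can find a
Euclidean space $\X$, an invertible monotone linear operator $L$ on $\X$, vectors $x,u$ with
$\|x\|\le1=\|u\|$, and an index $j^*\ge c_0N$ with the following properties. The operator $L$ is
symmetric if $p=1$ and skew if $p=1/2$, with $\|L\|=O(N^{-p})$ and $\|J_L\|<1$. The numbers
$t_j=\langle u\mid J_L^jx\rangle$ satisfy $t_0=o(1)$ and
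\[
t_{j^*}\ge\max\{c_0,t_0,\ldots,t_{j^*-1}\}+c_0N^{-p}.
\]
\end{lemma}

\begin{proof}
We find a constant $b>0$ and an index $j_0\ge N/21$ such that $t_j\le b$ for $j\le j_0$, $t_N\ge2b$,
and $N-j_0=O(N^p)$. The running maximum $\max\{b,t_0,\ldots,t_j\}$ then has a jump of at least
$b/(N-j_0)$ at some $j^*\in\left]j_0,N\right]$, as required.

For $p=1$, take $L=\diag(1,2)/N$, $x=(1,1)/\sqrt2$ and $u=(1,-1)/\sqrt2$. Then $t_0=0$,
\[
t_j=\tfrac12\big((1+1/N)^{-j}-(1+2/N)^{-j}\big)\le j/N,
\]
and $t_N\to(\ee^{-1}-\ee^{-2})/2>1/10$. Take $b=1/20$ and $j_0=\lfloor N/20\rfloor$.

For $p=1/2$, let $m=\lfloor\sqrt N\rfloor$, $\X=\CC^m$, $\vartheta_l=\pi l/N$ and
$L=\diag(-\ii\tan\vartheta_l)_{1\le l\le m}$. Then $J_L=\diag(\ee^{\ii\vartheta_l}\cos\vartheta_l)$.
There is a constant $b>0$ with $\cos^N\vartheta_l\ge2b$ for all $l\le m$ and all large $N$. Take
$u=(1,\ldots,1)/\sqrt m$ and $x=2bJ_L^{-N}u$. Then $\|x\|\le1$, $t_N=2b$, and
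\[
t_{N-j}=\frac1m\sum_{l=1}^m\frac{2b}{\cos^j\vartheta_l}\cos(j\vartheta_l)\qquad(1\le j\le N).
\]
The weights lie in $[0,1]$ and increase with $l$. Sums of $\cos(j\vartheta_l)$ over consecutive values
of $l$ are bounded by $1/\sin(\pi j/(2N))\le N/j$. Summation by parts gives $|t_{N-j}|\le N/(mj)$.
Thus $|t_0|\le1/m$, and we take $j_0=N-\lceil N/(bm)\rceil$.
\end{proof}

\paragraph{Item 1: the operators.}
Choose the amplifier so that $ps/\ln|\Lambda|<c$. We will select clocks $(\X_k,L_k,u_k)_{k\ge1}$ and
positive numbers $b_k,h_k$. Let $Y=2C_0+1$ and $\mu_k=c_02^{-k}/(6Y)$. On
$\KK=\mathbb Y\oplus\bigoplus_k\X_k$, with elements $w=(y,x^1,x^2,\ldots)$, define
\[
\Psi(w)=\sum_{k\ge1}\psi_k\big(\mu_k\operatorname{Re}y+\langle u_k\mid x^k\rangle-b_k\big),
\]
where $\psi_k(0)=0$ and $\psi_k'(t)=\min\{\varepsilon2^{-k-1}\max\{t,0\},\,h_k\}$. The function $\Psi$
is convex, $\nabla\Psi(0)=0$, and $\nabla\Psi$ is $\varepsilon$-Lipschitz. In case (a) set
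\[
Aw=(0,L_1x^1,L_2x^2,\ldots),\qquad Bw=(\lambda y,0,0,\ldots)+\nabla\Psi(w).
\]
Then $B$ is the $(2-\varepsilon)$-Lipschitz gradient of a convex function, hence $\beta$-cocoercive.
In cases (b) and (c), let $A$ be the sum of these two operators and let $B=0$. The problem belongs to
the required class.

Its only solution is $0$. Indeed, $\scal{(A+B)w}{w}=0$ forces every $\psi_k'$ to vanish, because
$b_k>0$, and the remaining linear operator is injective. The same holds for the finite-dimensional
\emph{$k$th system}, obtained by keeping only $y,x^1,\ldots,x^k$ and $\psi_1,\ldots,\psi_k$.

At step $n$, $\nabla\Psi$ is evaluated at $z_n$ in case (a), and at $w_{n+1}$ otherwise. We say that
$\psi_k$ is \emph{off} if $\psi_k'=0$ there, and \emph{saturated} if $\psi_k'=h_k$. The iteration
determines its trajectory uniquely. So, to prove that a term is off, we may delete it and check that
its argument is negative along the resulting trajectory. The force on $y$ is $\sum_k\mu_k\psi_k'$, and
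the $k$th clock obeys
\begin{equation}
\label{e:clock}
x^k_{n+1}-x^k_n=\alpha_n(x^k_n-x^k_{n-1})-\gamma_n\big(L_kx^k_{n+1}+\psi_k'u_k\big).
\end{equation}

\paragraph{Item 1: the induction.}
Start with $y_0=0$ and $n_1=0$. Suppose that the $(k-1)$th system, its initial point, and the
parameters for $n<n_k$ have been chosen, and that:
\begin{itemize}
\item $b_j\ge c_02^{-j}$ for $j<k$, and $|y_n|\le Y$ for $n\le n_k$;
\item the state at time $n_k$ has norm at most $c_02^{-k}$;
\item $\sum_{i\le n}\alpha_i\le c\ln(n+1)$ for $n<n_k$.
\end{itemize}
Take the $k$th clock from Lemma~\ref{l:clock} with $N$ large. All asymptotic notation below refers to
$N\to\infty$ with $k$ fixed. Put
\[
r=2^{-k},\quad\delta=c_0rN^{-p},\quad b_k=rt_{j^*}-\delta/2,\quad h_k=\tau\delta,\quad
\eta=\mu_kh_k,\quad n^*=n_k+j^*.
\]
Here $\tau>0$ is small and independent of $N$. Note that $b_k\ge c_0r$, and so $3Y\mu_j\le b_j/2$ for
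all $j\le k$. The steps $n_k,\ldots,n^*-1$ are idle. From $n^*$ on, we repeat the block until one ends
with $|y|\ge1$. We then use idle steps until a time $n_{k+1}$. We follow the $k$th system through these
phases.

\smallskip\noindent\emph{Up to time $n_k$.}
Without force, \eqref{e:clock} gives $x^k_n=P_nx^k_0$, where $P_n$ is linear and $\|P_n-\Id\|=o(1)$ for
$n\le n_k$. Choose $x^k_0=rP_{n_k}^{-1}x$. Then $x^k_{n_k}=rx$, and $x^k_n=rx+o(1)$ has norm at most
$2r$ for $n\le n_k$. The argument of $\psi_k$ is at most $3Y\mu_k+o(1)-b_k<0$. So $\psi_k$ is off, and
the trajectory already constructed is unchanged.

\smallskip\noindent\emph{From $n_k$ to $n^*$.}
The variable $y$ and the older clocks decay geometrically, at rates independent of $N$, and the older
terms are off. Also $x^k_{n_k+j}=rJ_{L_k}^jx$. For $j\le N^{1/4}$ we have $t_j=o(1)$, so the argument
of $\psi_k$ at $w_{n_k+j}$ is again negative. For $N^{1/4}<j<j^*$ it is at most
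$-\delta/2+o(\delta)<0$. Thus $\psi_k$ is off at all steps before $n^*$, except possibly step $n^*-1$
in the implicit cases. At time $n^*-1$, $y$ and the older clocks are exponentially small in $N$.

\smallskip\noindent\emph{The first blocks.}
Delete the older terms for now. Fix $m_0$ such that
\[
|\Lambda|^{m_0}/3-1/|\lambda|\ge1+C_0/(|\Lambda|-1).
\]
Let $\bar x_n$ be the force-free continuation of the $k$th clock. By \eqref{e:clock},
\[
-\scal{u_k}{L_k\bar x_{n^*}}=r(t_{j^*}-t_{j^*-1})\ge\delta.
\]
During the first $m_0$ blocks, $\bar x_n=\bar x_{n^*}+O(N^{-p})$, so
$-\scal{u_k}{L_k\bar x_n}\ge\delta-O(N^{-2p})>0$. By \eqref{e:clock} again, $\scal{u_k}{\bar x_n}$
increases. It therefore stays at least $b_k+\delta/2$, and so do its extrapolations.

From step $n^*-1$ to the end of these blocks, forces $\psi_k'\in[0,h_k]$ change $x^k$ and $y$ by at
most $C_1h_k$, where $C_1$ depends on neither $N$ nor $\tau$. For $\tau$ small, the argument of
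$\psi_k$ is thus at least $\delta/4$, and $\varepsilon2^{-k-1}\delta/4\ge h_k$. Hence $\psi_k$ is
saturated during these blocks, and also at step $n^*-1$ in the implicit cases.

It follows that, up to $o(\eta)$, the number $y_{n^*}+\eta/\lambda$ equals $\eta/\lambda$ in case (a)
and $\eta/(\lambda(1+\lambda))$ otherwise. Its modulus is at least $\eta/3$, and each of the $m_0$
blocks multiplies it by $\Lambda$. After these blocks,
\begin{equation}
\label{e:seed}
|y|-\frac{C_0\eta}{|\Lambda|-1}\ge\eta.
\end{equation}

\smallskip\noindent\emph{The remaining blocks.}
The force on $y$ never exceeds $\eta$, so each further block multiplies the left side of
\eqref{e:seed} by at least $|\Lambda|$. We reach $|y|\ge1$ after at most
\begin{equation}
\label{e:count}
m_0+\Big\lceil\frac{\ln(1/\eta)}{\ln|\Lambda|}\Big\rceil=\frac{p\ln N}{\ln|\Lambda|}+O(1)
\end{equation}
blocks, with $|y|\le2C_0$ throughout. During these $O(\ln N)$ steps the older clocks grow by a factor
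of at most $3^{O(\ln N)}$, so they remain $o(1)$. The older terms are therefore indeed off. The $k$th
clock moves by $O(N^{-p}\ln N)$, by \eqref{e:clock} and $\alpha_n\le1-\varepsilon$. So the state of
the $k$th system has norm at most $Y$. Since $n^*\ge c_0N$ and $ps/\ln|\Lambda|<c$, estimate
\eqref{e:count} shows that the bound on the partial sums is preserved for large $N$.

\smallskip\noindent\emph{The final idle steps.}
These iterate an averaged map on a finite-dimensional space, with unique fixed point $0$. The norm of
the state decreases to zero. Choose $n_{k+1}$ so that it is at most $c_02^{-k-1}$. This completes the
induction.

\smallskip
Each $\psi_j$ is off before time $n_j$. So on $[n_k,n_{k+1}]$ the trajectory in $\KK$ consists of that
of the $k$th system, of norm at most $Y$, and of clocks $x^j$ with $j>k$, of norm at most $2^{1-j}$.
It is therefore bounded. Its first coordinate has modulus at least one infinitely often, and tends to
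zero along $(n_k)$. Hence it does not converge weakly. \qed

\subsection{Proof of Corollary~\ref{c:pd}}
1. Following \cite{RVV}, take $A$ and $B$ as in \eqref{e:AB}, and let
\[
U^{-1}=\begin{pmatrix}V^{-1}&-D^*\\-D&W^{-1}\end{pmatrix}\ \text{ for \eqref{e:pd1}},\qquad
U^{-1}=\begin{pmatrix}V^{-1}&0\\0&W^{-1}-DVD^*\end{pmatrix}\ \text{ for \eqref{e:pd2}}.
\]
Both operators are strongly positive, since $\varrho<1$. In the scalar product
$\scal{U^{-1}\cdot}{\cdot}$, each scheme is Algorithm~\ref{algo} for $UA$ and $UB$, with $\gamma_n=1$
and noise $U(\xi_n,0)$. The upper left block of $U$ is $(V^{-1}-D^*WD)^{-1}$ in the first case and $V$
in the second. So $UB$ is cocoercive with constant $(1-\varrho^2)\beta/\|V\|$ or $\beta/\|V\|$, which
exceeds $1/2$. After decreasing $\varepsilon$ if necessary, Theorem~\ref{t:1} applies with
$(p,\kappa)=(1/2,2)$. If $F=0$, it applies with $(p,\kappa)=(1/2,1/\ee)$.

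\smallskip\noindent
2 and 3. Take $f=0$ and $V=W=\Id$. With $D=0$ and $g=0$, the primal iterates of both schemes reproduce
the scalar examples built on amplifier (a). This proves item~3, and item~2 for $c>a/2$.

For $c>1/4$, use the example of Theorem~\ref{t:2}(1) with $(p,\kappa)=(1/2,2)$. Collect its angles
$\vartheta_l$ in a diagonal operator $\Theta$ on $\ell^2$. By taking every $N$ large, we may assume
$\|\Theta\|\le\varepsilon/4$. Write the clock variables as $x+\ii q$, with $x,q\in\ell^2$. Because the
vectors $u_k$ are real, $B$ is the gradient of a convex function $F_0(y,x)$. With hats denoting
extrapolation, the iteration reads
\begin{equation}
\label{e:real}
\begin{cases}
y_{n+1}=\hat y_n-\nabla_yF_0(\hat y_n,\hat x_n),\\
x_{n+1}=\hat x_n-\nabla_xF_0(\hat y_n,\hat x_n)-(\tan\Theta)q_{n+1},\\
q_{n+1}=\hat q_n+(\tan\Theta)x_{n+1}.
\end{cases}
\end{equation}
Let $\HH=\RR\times\ell^2$, $\GG=\ell^2$ and $D(y,\zeta)=(\sin\Theta)\zeta$. Let $g$ be the indicator
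function of $\{0\}$, so that $g^*=0$.

For \eqref{e:pd2}, take $F=F_0$. The substitution $x=\zeta$, $q=(\cos\Theta)v$ turns the scheme into
\eqref{e:real}. For \eqref{e:pd1}, take $F(y,\zeta)=F_0(y,(\cos\Theta)\zeta)$. The substitution
$x=(\cos\Theta)\zeta$, $q=v-(\sin\Theta)\zeta$ does the same. Both substitutions are bounded linear
isomorphisms that leave $y$ unchanged. In both cases $\beta=1/(2-\varepsilon)$ and
$\varrho\le\varepsilon/4$, so the step-size conditions hold. \qed

\end{document}
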